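# ON THE MINIMAX HAUSDORFF ERROR OF PASSIVE AND SEQUENTIAL SAMPLING FOR PARETO SETS OF RANDOMLY MIXED LIPSCHITZ OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many oracle calls are needed to approximate a global Pareto set in Hausdorff distance. The problems have $d\ge2$ Lipschitz objectives on a compact set with nonempty interior in $\mathbb R^q$, $q\ge2$, observed exactly or with independent Gaussian noise. No algorithm has vanishing worst-case error on this class, so we take the worst case before the objectives are multiplied by a random matrix close to the identity. Let $s=\min\{q,d-1\}$, and let $p=q$ for exact and $p=q+2$ for noisy observations. Up to logarithmic factors, the best design fixed in advance needs $\rho^{-p(s+1)}$ calls for expected error $\rho$. Sequential sampling saves a factor of $\rho^{-s\min\{1,p/(d-1)\}}$, and no more. This contrasts with classical results, for other error criteria, that adaptivity does not help in worst-case Lipschitz optimization. We also find the minimax error probabilities, again up to logarithmic factors, and give a computable error bound.

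## 1 INTRODUCTION

Our setting is the multi-objective simulation optimization problem

$$\text{Problem } M\text{:}\quad \text{minimize } \{g(x)=(g_1(x),\dots,g_d(x))=\mathrm E[G(x,\xi)]\}\quad\text{s.t.}\quad x\in\mathcal X\subset\mathbb R^q .$$

A call to the oracle at $x$ returns $G(x,\xi)=g(x)+\sigma\xi$, where $\xi$ is a standard normal vector drawn afresh at each call. The level $\sigma\ge0$ is known, and $\sigma=0$ means exact evaluation. We write $\mathcal E$ for the efficient set and $\mathcal P=g(\mathcal E)$ for the Pareto set. Vectors carry the maximum norm, matrices carry the induced norm, and vector inequalities are componentwise.

An *algorithm* with budget $b$ makes at most $b$ calls and returns a nonempty finite set $\hat{\mathcal E}\subset\mathcal X$. It may be randomized. Its error is the Hausdorff distance

$$\mathrm{err}:=\mathbb H(\mathcal P,g(\hat{\mathcal E})).$$

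A *passive* algorithm chooses all its sampling locations before seeing any output, and may then process the outputs in any way. A *sequential* algorithm may choose each location using the earlier outputs.

Ondes and Hunter (2021) propose to bound $\mathrm E[\mathrm{err}]$ for one passive algorithm, which we call the *simple procedure*. It takes $n$ replications at each of $m$ design points with dispersion $t$, and returns the set $\hat{\mathcal E}_m(n)$ of points whose sample means are non-dominated. For two spherical quadratics, they show that the discretization error is $O(\sqrt t)$. They leave open the stochastic error, weaker assumptions, and larger $d$. We address the design question behind theirs: what Hausdorff error can any algorithm achieve with budget $b$, and does a space-filling design achieve it?

A Lipschitz condition alone gives no rate. An arbitrarily small change in one objective can break a tie and create an isolated Pareto point (see Section 5). Following the smoothed analysis of Spielman and Teng (2004), we let an adversary choose the objectives and then perturb them slightly at random. Define

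$$T_\theta:=I+(e^\theta-1)\,d^{-1}\mathbf 1\mathbf 1^\top,\qquad\theta\in\mathbb R .$$

This matrix adds a multiple of the average objective to each objective. For $\theta>0$, it dilates the ordering cone as in the proper efficiency of Henig (1982).

**Assumption 1** Problem $M$ has the following form.

1. The set $\mathcal X$ is compact with nonempty interior, $q\ge2$, and $d\ge2$.
2. We have $g=Af$, where $f:\mathcal X\to\mathbb R^d$ is nonrandom and $1$-Lipschitz. The random matrix $A$ is independent of the noise and satisfies $\|A-I\|\le 1/(8d)$.
3. Either $A$ has a bounded density on $\mathbb R^{d\times d}$, or $A=T_\theta$ and $\theta$ has a bounded density on $\mathbb R$.

The support of $A$ may be arbitrarily small, and no convexity or differentiability is required. Probabilities and expectations include the draw of $A$. Positive constants $c,C$ may change from line to line. They depend only on $q,d,\mathcal X,\sigma$, and the density bound.

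## 2 THE MAIN RESULT

Ondes and Hunter (2023) give $O(\sqrt t)$ Hausdorff bounds for bi-objective convex quadratics. For general objectives, Ondes and Hunter (2025) introduce a more tractable performance indicator and use it to balance $m$ against $n$, as Yakowitz et al. (2000) do for one objective. Classical worst-case theory supports space-filling designs. With exact evaluations, adaptivity does not improve the guaranteed accuracy for one Lipschitz objective (Sukharev 1971) or for several (Žilinskas 2013; see also Pardalos et al. 2017). Those results do not concern the Hausdorff distance to $\mathcal P$, for which the answer turns out to be different.

For passive and for sequential algorithms with budget $b$, define

$$R(b):=\inf_{\text{alg}}\sup_f\mathrm E[\mathrm{err}],\qquad \Pi(b,\rho):=\inf_{\text{alg}}\sup_f\mathrm P\{\mathrm{err}>\rho\},$$

where $f$ ranges over all $1$-Lipschitz maps. Let $s:=\min\{q,d-1\}$, and set

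$$(p,\lambda_b):=\begin{cases}(q,\,1)&\text{if }\sigma=0,\\ (q+2,\,\log b)&\text{if }\sigma>0,\end{cases}\qquad \Lambda_b:=\begin{cases}\lambda_b&\text{if }p\ne d-1,\\ \lambda_b\log b&\text{if }p=d-1.\end{cases}$$

The passive and sequential exponents are

$$\gamma_0:=p(s+1),\qquad \gamma:=p(s+1)-s\min\Big\{1,\frac p{d-1}\Big\}.$$

**Theorem 1** Under Assumption 1, the following hold for all sufficiently large $b$ and all $\rho\in(0,c]$.

(a) For passive algorithms,

$$R_{\rm pas}(b)\asymp\Big(\frac{\lambda_b}b\Big)^{1/\gamma_0},\qquad \Pi_{\rm pas}(b,\rho)\asymp\min\Big\{1,\Big(\frac{\lambda_b\,\rho^{-\gamma_0}}{b}\Big)^{1/p}\Big\}.$$

The simple procedure attains both orders.

(b) For sequential algorithms,

$$c\,b^{-1/\gamma}\le R_{\rm seq}(b)\le C\Big(\frac{\Lambda_b}b\Big)^{1/\gamma},$$

$$c\min\Big\{1,\Big(\frac{\rho^{-\gamma}}{b}\Big)^{1/p}\Big\}\le\Pi_{\rm seq}(b,\rho)\le C\Big(\frac{\Lambda_b\,\rho^{-\gamma}}{b}\Big)^{1/p}.$$

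The algorithms giving the upper bounds use neither $A$ nor its distribution. The lower bounds hold even if the algorithm is told $A$.

Since $\gamma<\gamma_0$, sequential sampling is polynomially better than every fixed design, for all $q,d\ge 2$. The exponents are as follows.

| Number of objectives | Passive, $\gamma_0$ | Sequential, $\gamma$ |
|---|---|---|
| $d\le q+1$ | $dp$ | $dp-(d-1)$ |
| $q+1<d\le p+1$ | $(q+1)p$ | $(q+1)p-q$ |
| $d>p+1$ | $(q+1)p$ | $(q+1)p-qp/(d-1)$ |

For $d=q=2$ and $\sigma=0$, the passive error has exact order $b^{-1/4}$, which is the $\sqrt t$ rate. The sequential error has exact order $b^{-1/3}$. The theorem also shows that confidence is expensive. Up to logarithms, a small error probability $\delta$ multiplies either budget by $\delta^{-p}$.

Informally, the exponents arise as follows. A Pareto set has up to $\rho^{-s}$ pieces of size $\rho$, and the closest tie among them has size about $\rho^{s+1}$. A passive design must reach this precision everywhere. A sequential algorithm needs it only near the piece involved, whose preimage has volume about $\rho^s$ on average. When $d>p+1$, a different configuration is harder, in which many pieces crowd around one competitor that has a large preimage.

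The sequential algorithm also bounds its own error, and the validity of that bound does not depend on random mixing.

**Corollary 2** The algorithm attaining the upper bound on $R_{\rm seq}(b)$ reports a number $\hat r$ such that $\mathrm P\{\mathrm{err}\le\hat r\}\ge1-1/b$ for every fixed $4$-Lipschitz $g$. Under Assumption 1, $\mathrm E[\hat r]\le C(\Lambda_b/b)^{1/\gamma}$.

Several ingredients have precedents. Beier and Vöcking (2006) use random perturbations to separate near ties, and increase precision until an answer is certified. Smoothed analysis has also been used to count Pareto points (Moitra and O'Donnell 2012). Successive acceptance and rejection is standard for finitely many alternatives (Auer et al. 2016). Our lower bounds use the usual testing inequalities (Tsybakov 2009, Chapter 2).

## 3 THE UPPER BOUNDS

We have $T_\alpha T_\beta=T_{\alpha+\beta}$, $T_\alpha\mathbf 1=e^\alpha\mathbf 1$, $\det T_\alpha=e^\alpha$, and $\|T_\alpha\|\le e^{|\alpha|}$. Also,

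$$T_hv\ge (h/d)\|v\|\mathbf 1\qquad\text{for }v\ge0,\ h\ge0.\tag{1}$$

For every measurable $\Phi\ge0$, Assumption 1 gives

$$\mathrm E[\Phi(A)]\le C\sup_{\|B\|\le2}\int_{-1/2}^{1/2}\Phi(T_\theta B)\,d\theta .$$

If $A=T_\theta$, take $B=I$. Otherwise, bound the density, substitute $A=T_\theta B$ with Jacobian $e^{d\theta}$, and average over $|\theta|\le1/2$.

It therefore suffices to treat $g=T_\theta f$, where $f$ is $2$-Lipschitz and $\theta$ is uniform on $[-1/2,1/2]$. We do so throughout this section. Then $g$ is $4$-Lipschitz, and $\mathrm{err}\le4\operatorname{diam}\mathcal X$. Fix $\rho\in(0,1]$.

### 3.1 Near Ties

For $u:\mathcal X\to\mathbb R^d$ with compact range, let $\mathcal E_\alpha(u)$ be the efficient set of $T_\alpha u$, and put

$$D^u_\alpha(z):=\operatorname{dist}\big(z,u(\mathcal E_\alpha(u))\big),\qquad z\in\mathbb R^d .$$

By (1), the set $\mathcal E_\alpha(u)$ shrinks as $\alpha$ grows, so $D^u_\alpha(z)$ is nondecreasing in $\alpha$. For every $x$ there is $x'\in\mathcal E_\alpha(u)$ with $T_\alpha u(x')\le T_\alpha u(x)$. To find one, minimize $\mathbf 1^\top T_\alpha u(x')$ under this constraint.

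The first lemma shows that, to locate Pareto points near $z$, we need high precision only where $g$ is near $z$. Let $c_0:=1/(1000d)$.

**Lemma 3** Let $0<h\le1/4$, and let $\hat g$ have finite range and satisfy

$$\|\hat g(x)-g(x)\|\le c_0h\,(\rho+\|g(x)-z\|)\qquad\text{for all }x\in\mathcal X.\tag{2}$$

Let $(u,w)$ be $(g,\hat g)$ or $(\hat g,g)$, and let $\alpha,\alpha+h\in[-1,1]$. If $x\in\mathcal E_{\alpha+h}(w)$ and $\|w(x)-z\|\le30\rho$, then $\|u(x)-w(x)\|\le\rho$, and $\|u(x)-u(x')\|\le\rho$ for some $x'\in\mathcal E_\alpha(u)$. Consequently,

$$D^w_{\alpha+h}(z)<30\rho\quad\Longrightarrow\quad D^u_\alpha(z)\le D^w_{\alpha+h}(z)+2\rho.\tag{3}$$

*Proof.* Write $\eta(x)=\|\hat g(x)-g(x)\|$. Since $c_0h\le1/2$, condition (2) and the triangle inequality give

$$\eta\le2c_0h\big(\rho+\min\{\|u-z\|,\|w-z\|\}\big)$$

at every point. Hence $\eta(x)\le\rho$ and $\|u(x)-z\|\le31\rho$.

Choose $x'\in\mathcal E_\alpha(u)$ such that $v:=u(x)-u(x')$ satisfies $T_\alpha v\ge0$. Suppose $\|v\|>\rho$. Then

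$$\eta(x)+\eta(x')\le2c_0h(64\rho+\|v\|)\le130c_0h\|v\|.$$

Apply (1) to $T_\alpha v$, whose norm is at least $\|v\|/e$. This gives

$$T_{\alpha+h}\big(w(x)-w(x')\big)\ge\Big(\frac1{ed}-130\,e\,c_0\Big)h\|v\|\mathbf 1>0,$$

which contradicts $x\in\mathcal E_{\alpha+h}(w)$. ∎

Call $z$ *$h$-ambiguous* if $D^g_{-2h}(z)\le6\rho$ and $D^g_{2h}(z)>28\rho$. Let $\zeta(z)$ be a point of $\rho\mathbb Z^d$ nearest to $T_{-\theta}z$.

**Lemma 4** There are a set $\mathcal Z\subset\rho\mathbb Z^d$ and numbers $(\theta_\zeta)_{\zeta\in\mathcal Z}$, depending only on $f$ and $\rho$, with the following properties.

1. We have $|\mathcal Z|\le C\rho^{-s}$, and each ball of radius $r\ge\rho$ contains at most $C(r/\rho)^{d-1}$ points of $\mathcal Z$.
2. If $0<h\le1/4$ and $z$ is $h$-ambiguous, then $\zeta(z)\in\mathcal Z$ and $|\theta-\theta_{\zeta(z)}|\le2h$.

*Proof.* Define

$$\mathcal Z:=\{\zeta\in\rho\mathbb Z^d:D^f_{-1}(\zeta)\le13\rho\},\qquad\theta_\zeta:=\sup\{\alpha\in[-1,1]:D^f_\alpha(\zeta)\le13\rho\}.$$

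Suppose $\zeta,\zeta'\in\mathcal Z$ and $\zeta-\zeta'=a\mathbf 1$ with $a>0$. Choose $y,y'\in f(\mathcal E_{-1}(f))$ within $14\rho$ of $\zeta,\zeta'$. Then $T_{-1}(y-y')\ge(a/e-28e\rho)\mathbf 1$, so efficiency forces $a\le28e^2\rho$. Thus each line parallel to $\mathbf 1$ contains at most $C$ points of $\mathcal Z$. The lattice points in a ball of radius $r\ge\rho$ lie on at most $C(r/\rho)^{d-1}$ such lines, which proves the bound for balls.

Since $\operatorname{diam}\mathcal Z\le C$, it follows that $|\mathcal Z|\le C\rho^{-(d-1)}$. Also, $f(\mathcal X)$ is covered by $C\rho^{-q}$ balls of radius $\rho$, so $|\mathcal Z|\le C\rho^{-q}$. This proves part 1.

For part 2, write $\zeta=\zeta(z)$. We have $\mathcal E_\alpha(g)=\mathcal E_{\theta+\alpha}(f)$ and $\|T_{\pm\theta}\|\le2$, so

$$\tfrac12D^g_\alpha(z)-\tfrac\rho2\le D^f_{\theta+\alpha}(\zeta)\le2D^g_\alpha(z)+\tfrac\rho2 .$$

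Ambiguity therefore gives $D^f_{\theta-2h}(\zeta)\le13\rho<D^f_{\theta+2h}(\zeta)$. Since $\theta\pm2h\in[-1,1]$, the claim follows by monotonicity. ∎

### 3.2 Passive Sampling

**Proposition 5** Let $\bar\epsilon:=t+\sigma\sqrt{\log(2m)/n}$. The simple procedure satisfies

$$\mathrm P\{\mathrm{err}>31\rho\}\le C\bar\epsilon\rho^{-s-1},\qquad\mathrm E[\mathrm{err}]\le C\bar\epsilon^{\,1/(s+1)}.$$

*Proof.* Let $\hat g(x)$ be the sample mean at a design point nearest to $x$. Let $\epsilon$ be $4t$ plus the largest error among the sample means. Then $\|\hat g-g\|\le\epsilon$ everywhere. The variable $\epsilon$ is independent of $\theta$, and the Gaussian maximal inequality gives $\mathrm E[\epsilon]\le C\bar\epsilon$.

Condition on the noise and put $h=\epsilon/(c_0\rho)$. Suppose $h\le1/4$, so that $\epsilon\le\rho$ and (2) holds for every $z$. If $\mathrm{err}>31\rho$, one of two cases occurs.

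- Some $z\in\mathcal P$ is farther than $31\rho$ from $g(\hat{\mathcal E}_m(n))$. Then $D^g_0(z)=0$ and $D^{\hat g}_0(z)>30\rho$, so (3) gives $D^g_h(z)>28\rho$.
- Some $z\in g(\hat{\mathcal E}_m(n))$ has $D^g_0(z)>31\rho$. Then $D^{\hat g}_0(z)\le\rho$, so (3) gives $D^g_{-h}(z)\le3\rho$.

In both cases $z$ is $h$-ambiguous. By Lemma 4, the conditional probability is at most $4h|\mathcal Z|\le C\epsilon\rho^{-s-1}$. The bound $C\epsilon\rho^{-s-1}$ is trivial when $h>1/4$. Averaging over the noise proves the first claim. Integrating over $\rho$ proves the second, because $s\ge1$ and $\mathrm{err}$ is bounded. ∎

Choose $m=\lfloor(b/\lambda_b)^{q/p}\rfloor$ points with $t\le Cm^{-1/q}$, and let $n=\lfloor b/m\rfloor$. Then $\bar\epsilon\le C(\lambda_b/b)^{1/p}$, which gives the upper bounds in Theorem 1(a).

### 3.3 Sequential Sampling

For $\epsilon\le1$, an *$\epsilon$-survey* of $Q\subset\mathcal X$ cuts $Q$ along a grid of side $\epsilon/8$ and selects a design point in each nonempty piece by a fixed rule. It takes

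$$\max\{1,\lceil8\sigma^2\epsilon^{-2}\log(2db^2)\rceil\}$$

new replications at each design point, and uses their mean to estimate $g$ on the whole piece. The survey costs at most $C\lambda_b(\epsilon+\operatorname{diam}Q)^q\epsilon^{-p}$ calls.

Given the past, each mean is within $\epsilon/2$ of its target except with probability $b^{-2}$. An algorithm with budget $b$ computes at most $b$ means. Hence the event $\Omega$ that all of them are this accurate has probability at least $1-1/b$. On $\Omega$, every completed $\epsilon$-survey estimates $g$ to within $\epsilon$ throughout its set.

**Procedure $S(\rho)$.**

1. Make an $\epsilon_0$-survey of $\mathcal X$, where $\epsilon_0=c_0\rho/4$. Denote its pieces, design points and means by $Q_i$, $x_i$ and $y_i$. Choose a maximal set $Z\subset\{y_i\}$ of *centers* with pairwise distances greater than $\rho$.
2. For each $z\in Z$, perform the following test with $h=\frac14,\frac18,\dots$ until $z$ is accepted or rejected.
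   - Put $\epsilon_i=c_0h\max\{\rho,\|y_i-z\|\}$. If $\epsilon_i<\epsilon_0$, define $\hat g$ on $Q_i$ by a new $\epsilon_i$-survey. Otherwise set $\hat g=y_i$ on $Q_i$.
   - If $D^{\hat g}_h(z)\le30\rho$, *accept* $z$, and add to $\hat{\mathcal E}$ a design point of $\mathcal E_h(\hat g)$ attaining this distance.
   - Otherwise, if $D^{\hat g}_{-h}(z)>4\rho$, *reject* $z$.
3. Return $\hat{\mathcal E}$.

A run with *allowance* $b'\le b$ is aborted when it requests a survey that would bring its cost above $b'$.

**Lemma 6** For every $4$-Lipschitz $g$, a run that finishes has $\mathrm{err}\le33\rho$ on $\Omega$. For $g=T_\theta f$ as above,

$$\mathrm P\{\Omega\text{ holds and the run is aborted}\}\le C\big(\Lambda_b\,\rho^{-\gamma}/b'\big)^{1/p}.$$

*Proof.* Work on $\Omega$. For $x\in Q_i$ we have $\|y_i-g(x)\|\le\rho$, so every completed test satisfies (2).

*Accuracy.* Suppose $x$ is added when $z$ is accepted. By Lemma 3 with $\alpha=0$, the point $g(x)$ is within $\rho$ of $\mathcal P$ and within $31\rho$ of $z$. Conversely, each $y\in\mathcal P$ is within $2\rho$ of a center $z$. By (3), every test of this center has $D^{\hat g}_{-h}(z)\le4\rho$, so it is never rejected. In a finished run it is accepted, and then $y$ is within $33\rho$ of $g(\hat{\mathcal E})$.

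*Cost for fixed $\theta$.* Step 1 costs at most $C\lambda_b\rho^{-p}$, and tests with $h=1/4$ cost nothing. An undecided test has $D^{\hat g}_{-h}(z)\le4\rho$ and $D^{\hat g}_h(z)>30\rho$. By (3), its center is $h$-ambiguous. Lemma 4 shows that a test with $h<1/4$ is therefore requested only if

$$\zeta:=\zeta(z)\in\mathcal Z\qquad\text{and}\qquad h\ge|\theta-\theta_\zeta|/4.\tag{4}$$

We have $\rho+\|f(x_i)-\zeta\|\le6\max\{\rho,\|y_i-z\|\}$. Hence such a test costs at most

$$C\lambda_b\rho^q\sum_i\epsilon_i^{-p}\le C\lambda_b(h\rho)^{-p}w_\zeta,\qquad w_\zeta:=\rho^q\sum_i\Big(1+\frac{\|f(x_i)-\zeta\|}\rho\Big)^{-p}.$$

The weights $w_\zeta$ depend on neither $\theta$ nor the noise. Each $\zeta$ arises from at most $3^d$ centers, since those centers lie within $\rho$ of $T_\theta\zeta$. Summing over the dyadic $h$ allowed by (4), we find that all surveys performed or requested cost at most

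$$C\lambda_b\rho^{-p}\big(1+\Psi(\theta)\big),\qquad\Psi(\theta):=\sum_{\zeta\in\mathcal Z}w_\zeta\,|\theta-\theta_\zeta|^{-p}.\tag{5}$$

*Total weight.* There are at most $C\rho^{-q}$ points $x_i$. Group the points of $\mathcal Z$ by their dyadic distance from each $f(x_i)$. Lemma 4 gives

$$\sum_\zeta w_\zeta\le C\sum_{k\ge0}2^{-kp}\min\{2^{k(d-1)},\rho^{-s}\}\le W,$$

where, with $C\ge1$,

$$W:=C\begin{cases}1&\text{if }p>d-1,\\ \log(e/\rho)&\text{if }p=d-1,\\ \rho^{-s(1-p/(d-1))}&\text{if }p<d-1.\end{cases}$$

*Averaging over $\theta$.* Let $N=C\rho^{-s}\ge\max\{1,|\mathcal Z|\}$ and $a>0$. The intervals $|\theta-\theta_\zeta|\le a$ have total length at most $2Na$. Outside them, $\Psi$ has integral at most $2Wa^{1-p}$, since $p\ge2$. Markov's inequality with $a=(W/(Ny))^{1/p}$ yields

$$\mathrm P\{\Psi>y\}\le2Na+2Wa^{1-p}/y=4\big(N^{p-1}W/y\big)^{1/p}.$$

The same bound holds for $1+\Psi$ with a larger constant.

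We may assume $\rho\ge1/b$, since otherwise the lemma's probability bound is trivial. Then $\lambda_b\rho^{-p}N^{p-1}W\le C\Lambda_b\rho^{-\gamma}$. On $\Omega$, the run is aborted only if the cost bound in (5) exceeds $b'$. The claim follows. ∎

*Proof of the upper bounds in Theorem 1(b) and of Corollary 2.* For the bound on $\Pi_{\rm seq}$, run $S(\rho/33)$ with allowance $b$, and return any point if it is aborted. Lemma 6 applies, and its bound absorbs $\mathrm P(\Omega^c)\le1/b$.

For the expected error, let $\rho_k=2^k(\Lambda_b/b)^{1/\gamma}$. For each $k\ge0$ with $\rho_k\le1$, run $S(\rho_k)$ with allowance $2^{-k/2}b/4$. The allowances sum to less than $b$. Return the output of the finished run with the smallest $k$, and report $\hat r=33\rho_k$. If none finishes, return any point and report $\hat r=4\operatorname{diam}\mathcal X$. By Lemma 6, $\mathrm{err}\le\hat r$ on $\Omega$.

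The largest $\rho_k$ exceeds $1/2$, so

$$\hat r\le33\rho_0+C\sum_k\rho_k\mathbb 1\{\text{run }k\text{ is aborted}\}.$$

Both $\hat r$ and $\mathrm{err}$ are bounded by $C$. Hence each has expectation at most

$$33\rho_0+C\rho_0\sum_{k\ge0}2^{k(1-(\gamma-1/2)/p)}+C/b\le C\rho_0 .$$

The series converges because $\gamma\ge p+s(p-1)\ge p+1$. ∎

## 4 THE LOWER BOUNDS

We draw $f$ at random, independently of $A$. A lower bound on the resulting average error probability is also a lower bound on the supremum over $f$. The only property of $A$ that we use is $\|A-I\|\le1/(8d)\le1/16$.

It suffices to treat $\mathcal X\supset[0,1]^q$ and to construct $C$-Lipschitz objectives. Rescaling the variables and the objectives changes only the constants and the value of a positive $\sigma$.

### 4.1 Hiding a Small Change

A *dent* of depth $\Delta$ in a set $U$ is a function $(\Delta-\|x-a\|)_+$ whose supporting ball lies in $U$.

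**Lemma 7** Let $U_1,\dots,U_J\subset\mathcal X$ be disjoint nonempty compact sets, called *plateaus*. Let $y_1,\dots,y_J\in\mathbb R^d$ satisfy $\|y_i-y_j\|\le L\operatorname{dist}(U_i,U_j)$. Place at most one dent of depth $\Delta$ in each plateau. Put $y_j'=y_j-\Delta\mathbf 1$ if $U_j$ has a dent, and $y'_j=y_j$ otherwise. There is a $(3L+1)$-Lipschitz map $f$, depending on the dents only through the subtraction of their sum times $\mathbf 1$, such that the Pareto set of $Af$ is the non-dominated subset of $\{Ay'_1,\dots,Ay'_J\}$.

*Proof.* McShane's extension $\bar f(x)=\min_j\{y_j+L\operatorname{dist}(x,U_j)\mathbf 1\}$, with the minimum taken componentwise, is $L$-Lipschitz and equals $y_j$ on $U_j$. Let $r(x)=\min_j\operatorname{dist}(x,U_j)$, and let $\psi$ be the sum of the dents. Their supports are disjoint, so $\psi$ is $1$-Lipschitz. Set

$$f=\bar f+(2Lr-\psi)\mathbf 1 .$$

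Every $y'_j$ is attained. If $U_j$ is a plateau nearest to $x$, then

$$A(f(x)-y'_j)\ge\big(2\cdot\tfrac{15}{16}-\tfrac{17}{16}\big)Lr(x)\mathbf 1\ge0 .$$

Thus every value of $Af$ is weakly dominated by a listed value. ∎

**Lemma 8** Fix $A$, and let $f^0$ be a map from Lemma 7 in which a plateau $U$ has no dent. Obtain $f^1,\dots,f^K$ by placing a dent of depth $\Delta\le\rho/10$ in one of $K$ disjoint balls in $U$. Suppose that adding the dent moves the Pareto set by at least $\rho/2$ in Hausdorff distance. Let $f=f^0$ with probability $1/2$, and let $f$ be uniform on $\{f^1,\dots,f^K\}$ otherwise.

An algorithm making at most $b_1$ calls in $U$ has $\mathrm P\{\mathrm{err}>\rho/8\}\ge1/4$ in either of the following cases:

1. $b_1\le cK\Delta^{q-p}$;
2. $\sigma>0$, the sampling locations are fixed, $K\ge30$, and $b_1\le cK\Delta^{-2}\log K$.

*Proof.* Let $P_l$ be the law of the whole run under $f^l$, and let $\bar P=K^{-1}\sum_{l\ge1}P_l$. We have $\|Af^l-Af^0\|\le2\Delta$ everywhere. An output with error at most $\rho/8$ under $f^0$ therefore has error at least $\rho/2-2\Delta-\rho/8>\rho/8$ under every $f^l$, $l\geq1$. It suffices to show that the total variation distance $\mathrm{TV}(P_0,\bar P)$ is at most $1/2$.

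Let $n_l$ be the expected number of calls in ball $l$ under $P_0$, so that $\sum_ln_l\le b_1$.

*Case 1.* If $\sigma=0$, the two runs agree until ball $l$ is sampled, so $\mathrm{TV}(P_0,P_l)\le n_l$. Averaging gives $\mathrm{TV}(P_0,\bar P)\le b_1/K$. If $\sigma>0$, the chain rule gives $\mathrm{KL}(P_0\|P_l)\le Cn_l\Delta^2$. The inequalities of Pinsker and Jensen then give $\mathrm{TV}(P_0,\bar P)\le C(b_1\Delta^2/K)^{1/2}$. Both bounds are at most $1/2$ for small $c$.

*Case 2.* At least $3K/4$ balls have $n_l\le4b_1/K$. For these balls, the likelihood ratios $dP_l/dP_0$ are independent under $P_0$ and have mean one. Their second moments are at most $\exp(Cn_l\Delta^2)\le K^{1/2}$ for small $c$. The uniform mixture $\bar P'$ over these balls thus satisfies

$$\chi^2(\bar P'\|P_0)\le\tfrac43K^{-1/2}\le\tfrac14 .$$

Hence $\mathrm{TV}(P_0,\bar P')\le\frac12\sqrt{\chi^2}\le1/4$. Also $\mathrm{TV}(\bar P',\bar P)\le1/4$. ∎

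For $j\in\mathbb R^{d-1}$, put $\iota(j)=(j_1,\dots,j_{d-1},-\sum_ij_i)$. Shorter vectors $j$ are first padded with zeros. The coordinates of $\iota(j)$ sum to zero, so one of them is at least $\|\iota(j)\|/d$. Therefore

$$\max_i\,(A\iota(j))_i\ge\|j\|/(2d).\tag{6}$$

### 4.2 Many Small Plateaus

This construction gives the passive lower bound for all $d$, and the sequential lower bound when $p\ge d-1$. For a large integer $k$ and $\delta\in(0,1]$, let

$$\rho=1/k,\qquad N=k^s,\qquad\Delta=\delta\rho^{s+1}.$$

For $j\in\{0,\dots,k-1\}^s$, define the plateaus

$$U_j=\rho\big(j+[0,\tfrac14]^s\big)\times[0,1]^{q-s},\qquad V_j=\rho\big(j+[\tfrac12,\tfrac34]^s\big)\times[0,1]^{q-s}.$$

Give them the values

$$u_j=10d\rho\,\iota(j),\qquad v_j=u_j+\rho(\tau_j,1,\dots,1),$$

where the $\tau_j$ are independent and uniform on $[-1/2,1/2]$. Distinct plateaus with indices $j,j'$ are at least $\frac\rho4\max\{1,\|j-j'\|\}$ apart, so Lemma 7 applies with $L=C$.

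Each $V_j$ contains $K\ge c\rho^s\Delta^{-q}$ disjoint balls of radius $\Delta$. Independently for each $j$, with probability $1/2$, put a dent in a uniformly chosen one of them.

Let $y$ and $y'$ be values, lowered or not, that belong to different pairs. By (6), the vector $A(y-y')$ has a coordinate of at least $5\rho-\frac{17}8\rho>2\rho$. Thus different pairs are separated and never dominate each other.

Within pair $j$, coordinates $2,\dots,d$ of $A(v_j-u_j)$ exceed $\rho/2$, even after $v_j$ is lowered. Call $j$ *critical* if

$$(A(v_j-u_j))_1\in[0,\Delta/2].$$

For critical $j$, the point $Av_j$ is dominated by $Au_j$. A dent lowers its first coordinate by at least $\frac{15}{16}\Delta$, which makes it a Pareto point. That point is at distance at least $\rho/2$ from the Pareto set without the dent, as Lemma 8 requires.

Given $A$, the variable $(A(v_j-u_j))_1$ is uniform on an interval of length at most $2\rho$ that contains $[0,\Delta/2]$. The indices are therefore critical independently, each with probability at least $\delta/(4N)$. Any prescribed set of at least $N/2$ indices contains a critical one with probability at least $1-e^{-\delta/8}\ge c\delta$.

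*Sequential algorithms, $p\ge d-1$.* Condition on $A$ and the $\tau_j$. Select the first critical index, if there is one, and condition on the dents in all other plateaus. Case 1 of Lemma 8 applies with $b_1=b$ whenever

$$b\le c\rho^s\Delta^{-p}=c\,\delta^{-p}\rho^{-\gamma}.$$

We obtain $\mathrm P\{\mathrm{err}>\rho/8\}\ge c\delta$ for $\delta=\min\{1,c'(\rho^{-\gamma}/b)^{1/p}\}$, where $c'$ is a small constant.

*Passive algorithms.* Condition first on $A$ and the design, which are independent of $f$. At least $N/2$ of the plateaus $V_j$ receive at most $b_1=2b/N$ calls. Select the first critical index among these, and condition as before. Take

$$\delta=\min\{1,c'(\lambda_b\rho^{-\gamma_0}/b)^{1/p}\},\qquad\text{so that}\qquad\Delta\le c'(\lambda_b/b)^{1/p}.$$

We have $NK\ge c\Delta^{-q}$. If $\sigma=0$, case 1 of Lemma 8 therefore applies for small $c'$. If $\sigma>0$, note that $K\ge c/\Delta$, because $\Delta\le\rho^s$ and $q\ge2$. For large $b$, this gives $K\ge30$ and $\log K\ge c\log b$, so case 2 applies for small $c'$. In both cases, $\mathrm P\{\mathrm{err}>\rho/8\}\ge c\delta$.

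### 4.3 One Large Plateau

It remains to treat sequential algorithms when $p<\nu:=d-1$, so that $s=q<\nu$. We fold the feasible set into a small cube of dimension $\nu$. Such foldings are familiar from embeddings of meshes (Kosaraju and Atallah 1988).

**Lemma 9** Every box in $\mathbb R^\nu$ admits a $5^\nu$-Lipschitz map onto the cube of equal volume.

*Proof.* Let the cube have side $a$. If the box is not this cube, it has sides $a_1>a>a_2$. On the corresponding factor $[0,a_1]\times[0,a_2]$, apply the $5$-Lipschitz map

$$(x,y)\mapsto\big(\operatorname{dist}(x,2a\mathbb Z),\ a_2x/a+4y-2a_2\big).$$

Its image contains $[0,a]\times[0,a_1a_2/a]$. Indeed, given $(x',y')$ in that rectangle, choose $x\in(x'+2a\mathbb Z)\cap[0,a_1]$ within $2a$ of $ay'/a_2$, and solve for $y\in[0,a_2]$.

Follow this map by the coordinatewise projection onto the rectangle. The resulting box has the same volume and at least one more side equal to $a$. At most $\nu$ such steps are needed. ∎

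For a large integer $k$ and $\delta\in(0,1]$, let

$$\rho=k^{-\nu/q},\qquad\Delta=\delta\rho k^{1-\nu}=\delta\rho^{1+q-q/\nu}.$$

Choose $H$ so that $[0,H]^q\times[0,5^{-\nu}/2]^{\nu-q}$ has volume $(2k)^\nu$. Then $H=C/\rho$. Map this box onto $[-k,k]^\nu$ by Lemma 9, and choose a preimage of each $j\in\{-k,\dots,k\}^\nu$.

The preimages of $j\ne j'$ are at least $5^{-\nu}\|j-j'\|$ apart. The last $\nu-q$ sides are too short to account for this distance, so it is attained in the first $q$ coordinates. Dividing these coordinates by $4H$ gives points $x_j\in[0,1/4]^q$ with

$$\rho\|j-j'\|\le C\|x_j-x_{j'}\|.\tag{7}$$

A *row* is a set of indices sharing $(j_2,\dots,j_\nu)$. Give each row an independent shift, uniform on $[-1/2,1/2]$, and let $\tilde j$ be $j$ with its row's shift added to $j_1$. Put $\kappa=2d\rho$. Assign to the plateaus $\{x_j\}$ and $U=[1/2,1]^q$ the values

$$v_j=\kappa\,\iota(\tilde j),\qquad u=-2\kappa dk\,(0,1,\dots,1).$$

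By (7) and $\rho k\le1$, Lemma 7 applies with $L=C$. With probability $1/2$, put a dent in a uniformly chosen one of $K\ge c\Delta^{-q}$ disjoint balls in $U$.

By (6), the points $Av_j$ are mutually non-dominated and at least $\rho$ apart. For $k\ge d$ we have $\|v_j\|\le\kappa dk$, and hence

$$\|(A-I)(v_j-u)\|\le3\kappa k/8 .$$

It follows that coordinates $2,\dots,d$ of $A(v_j-u)$ are at least $\kappa k$. The first coordinate is negative when $j_1=-k$ and positive when $j_1=k$.

Along a row, this first coordinate runs through an arithmetic progression with step $\ell=\kappa(A_{11}-A_{1d})\in[\kappa/2,2\kappa]$. Given $A$, the shift is uniform over one full step. The last negative term is therefore uniform on $[-\ell,0)$, independently across rows. There are at least $k^{\nu-1}$ rows. Thus, with probability at least $1-e^{-\delta/(8d)}\ge c\delta$, some $j$ satisfies

$$(A(v_j-u))_1\in[-\Delta/2,0).$$

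For this $j$, the point $Av_j$ is a Pareto point when there is no dent. With a dent, it is dominated by $A(u-\Delta\mathbf 1)$ and lies at least $\rho$ from every other listed point.

Condition on $A$ and the shifts. Case 1 of Lemma 8 applies whenever

$$b\le c\Delta^{-p}=c\,\delta^{-p}\rho^{-\gamma}.$$

We again obtain $\mathrm P\{\mathrm{err}>\rho/8\}\ge c\delta$ for $\delta=\min\{1,c'(\rho^{-\gamma}/b)^{1/p}\}$.

*Completion of the proof of Theorem 1.* In both constructions, consecutive admissible values of $\rho$ have bounded ratio. Since $\Pi(b,\rho)$ is nonincreasing in $\rho$, the lower bounds on $\Pi$ follow for all small $\rho$. Finally, $R(b)\ge\rho\,\Pi(b,\rho)$. Take $\rho=(\lambda_b/b)^{1/\gamma_0}$ in the passive case and $\rho=b^{-1/\gamma}$ in the sequential case. ∎

## 5 CONCLUDING REMARKS

Under Assumption 1, the simple procedure is rate-optimal among passive algorithms, and sequential sampling improves on it by a power of the budget. The gain comes from locating near ties cheaply and refining only around them.

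Two restrictions cannot simply be removed. First, suppose $A=I$. In Section 4.2, fix $k$ and set every $\tau_j=0$. Each index is then critical for arbitrarily small $\Delta$, so Lemma 8 keeps the worst-case error bounded away from zero for every budget. Second, there is no analogue for $\mathbb H(\mathcal E,\hat{\mathcal E})$ under Assumption 1. A constant objective has efficient set $\mathcal X$, and one undetectably small dent reduces that set to a point, whatever $A$ is.

Our sequential bounds match up to constants when $\sigma=0$ and $q\ne d-1$. In the other cases a logarithmic gap remains. The lower bounds assume independent noise, so they do not cover common random numbers, and they do not determine the rates for smoother or convex objectives.
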